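# Unmixed Langevin Exploration in Cooperative Multi-Agent Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** The CoopTS-LMC algorithm of Hsu, Wang, Pajic and Xu is analyzed with enough Langevin steps per episode for its chains to mix. For $M$ agents and $K$ episodes, this number $J$ can be of order $MK$. We ask how many steps are needed in linear MDPs of dimension $d$ and horizon $H$.

With one temperature for all Bellman steps, mixing is essentially necessary: a budget $M\le J\le MK/\mathrm{polylog}(MK)$ can cause linear regret, already for $H=3$. With geometrically graded temperatures and fixed $d,H$, the regret is $\widetilde\Theta(\sqrt{MK}+M^2K/J)$, so the threshold drops to $M^{3/2}\sqrt K$. This costs a factor $d^{\Theta(H)}$, which is unavoidable. Both obstacles come from the motion of the Bellman targets. A variant that freezes them attains $\widetilde O(d^{3/2}H^2\sqrt{MK})$ regret with $J=dHM$, independent of $K$.

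## 1 Introduction

Langevin Monte Carlo (LMC) turns gradient descent on a $Q$ function into an exploration method by adding Gaussian noise. It has regret guarantees for linear bandits [2], for linear MDPs [3], and, through CoopTS-LMC, for cooperating agents [1]. These guarantees use $\widetilde\Theta(\kappa)$ updates per episode, where $\kappa$ is the condition number of the Gram matrix. Pooling data can raise $\kappa$ to order $MK$, so cooperation increases each agent's prescribed work.

The experiments in [1] use only four or eight updates. CoopTS-LMC also has two features that might make mixing unnecessary: its chains continue across episodes, and it maximizes over many of them. We therefore ask: *what is its regret when the chains have no time to mix?*

An unmixed chain lags behind its Bellman target, and that target moves with the noise of the next step. Two coordinates that predict the same outcome, but have different sample counts, follow the target at different speeds. Their difference can amplify its fluctuations by nearly $\sqrt d$. Truncating $Q$ then removes the upward fluctuations and keeps the downward ones, which can hide the optimal action permanently.

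**Our contributions** are the following.

- We prove linear regret below the mixing budget (Theorem 4.1). Retuning the temperatures cannot give $\mathrm{poly}(d,H)\sqrt{MK}$ regret there (Corollary 4.4).
- For fixed $d$ and $H\ge2$, we give matching upper and lower bounds in $M$, $K$ and $J$ (Theorems 4.2 and 4.5). For one agent, the required budget falls from $K$ to $\sqrt K$.
- We show that freezing the targets removes both the exponential factor and the dependence of the budget on $K$ (Theorem 4.6).

**Table 1.** Worst-case budgets and regret for $K\ge M$.

| Algorithm | Budget $J$ | Regret |
|---|---|---|
| LMC-LSVI [3], $M=1$ | $\widetilde O(K)$ | $\widetilde O(d^{3/2}H^2\sqrt K)$ |
| CoopTS-LMC [1] | $\widetilde O(MK)$ | $\widetilde O(d^{3/2}H^2\sqrt{MK})$ |
| One temperature (this paper) | $M\le J\le MK/\mathrm{polylog}$ | $\Omega(MK)$ |
| Graded temperatures, fixed $d,H$ (this paper) | $J\ge M$ | $\widetilde\Theta(\sqrt{MK}+M^2K/J)$ |
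| Frozen targets (this paper) | $dHM$ | $\widetilde O(d^{3/2}H^2\sqrt{MK})$ |

## 2 Preliminary

Each of $M$ agents plays $K$ episodes of the same linear MDP [12], with finitely many actions. There is a known feature map with $\|\phi(s,a)\|\le1$ such that
$$\mathbb P_h(\cdot|s,a)=\langle\phi(s,a),\mu_h\rangle,\qquad r_h(s,a)=\langle\phi(s,a),\theta_h\rangle\in[0,1].$$
We assume $\|\theta_h\|\le\sqrt d$ and $\|\int f\,d\mu_h\|\le\sqrt d\|f\|_\infty$. The initial states are arbitrary and fixed in advance. The regret is
$$\mathrm{Regret}(K)=\sum_{m,k}\big(V_1^*-V_1^{\pi_m^k}\big)(s^k_{m,1}).$$

An agent holds everyone's data up to the last synchronization, and its own data since then. Let $\Lambda^k_{m,h}=I+\sum\phi\phi^\top$ over the step-$h$ data that agent $m$ holds before episode $k$. Let $\bar\Lambda_h^k$ be the same matrix for all data collected so far.

A synchronization rule is *prompt* if $\bar\Lambda_h^k\preceq2\Lambda^k_{m,h}$ always. Synchronizing after every episode is prompt. So is synchronizing whenever one agent's unsent features at some step satisfy $\sum\|\phi\|^2_{\Sigma^{-1}}>1/M$, where $\Sigma$ is the server's regularized Gram matrix. Each such trigger multiplies a determinant by at least $1+1/M$, so this rule uses $\widetilde O(dHM^2)$ agent–server exchanges, as in [16].

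Throughout, $C$ and $c$ are large and small absolute constants, and $\tau=MK/J$.

## 3 Algorithm Design

### 3.1 CoopTS-LMC with a Step Budget

Each agent keeps $N$ chains $w_h^n$ for each step $h$, initialized at zero and carried across episodes. In episode $k$ it processes $h=H,\dots,1$, with $V_{H+1}=0$. It forms $\Lambda=\Lambda_{m,h}^k$ and $b=\sum\phi\,(r+V_{h+1}(s'))$ from its data. It then updates each chain $J$ times by
$$w\leftarrow w-\eta(\Lambda w-b)+\sigma_h\sqrt\eta\,\epsilon,\qquad \eta=\frac1{2\lambda_{\max}(\Lambda)},\quad\epsilon\sim\mathcal N(0,I),\tag{1}$$
and sets
$$Q_h=\min\{\max_n\phi^\top w_h^n,\ H-h+1\}^+,\qquad V_h=\max_aQ_h(\cdot,a).\tag{2}$$
It acts greedily and breaks ties toward the first action.

This is the algorithm of [1] with its step size, except that $J$ is free and the *temperature* $\sigma_h$ may depend on $h$. In [1], $\sigma_h=\beta^{-1/2}=\widetilde\Theta(H\sqrt d)$ for all $h$.

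We call $\vartheta_h=\theta_h+\int V_{h+1}\,d\mu_h$ the *target*. It satisfies $\phi^\top\vartheta_h=r_h+\mathbb P_hV_{h+1}$ and $\|\vartheta_h\|\le H\sqrt d$.

### 3.2 Frozen Targets

The variant uses one temperature $\sigma$. A *pass of length $L$* processes $h=H,\dots,1$ on a fixed dataset. At each $h$ it draws $N$ chains from $\mathcal N(0,\sigma^2I)$, applies (1) $L$ times, and sets (2). Each agent proceeds as follows.

1. Start an epoch at $k=1$, and whenever some $\det\Lambda_{m,h}^k$ has more than doubled since the current epoch began. Freeze the data at that moment.
2. For $i=0,1,\dots$, spread a pass of length $2^iJ$ evenly over episodes $2^i,\dots,2^{i+1}-1$ of the epoch.
3. In each episode, compute first. Then act greedily using the latest completed pass.

Both algorithms make $NHJ$ updates per agent and episode.

## 4 Theoretical Analysis

### 4.1 Lower Bounds

This subsection concerns the algorithm of Section 3.1, synchronized after every episode. Put $\ell=\log(2dHMKN)$ and $\sigma=\max_h\sigma_h$. We assume $N\ge C\ell$ and $\sigma_h\ge H$ for all $h$, which is the regime analyzed in [1].

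The algorithm *suffers* $r$ if its regret is at least $r$, with probability at least $3/4$, on some linear MDP with two actions and some fixed sequence of initial states. We consider budgets satisfying
$$\min\{K,\ MK/J\}\ge(d\sigma\ell)^C.\tag{3}$$

**Theorem 4.1 (Linear regret without mixing).** Assume (3) and $J\ge M$. If
$$d\ge C\ell^4\max\{1,\sigma_h^2/\sigma_{h+1}^2\}\quad\text{for some }2\le h\le H-1,$$
then CoopTS-LMC suffers $MK/100$.

**Remark.** With the temperature of [1], this applies for $H=3$ and polylogarithmic $d$. It covers budgets within a polylogarithmic factor of the prescribed one, including when $M=1$.

The next two results place no condition on temperature ratios.

**Theorem 4.2.** Assume (3), $H\ge2$ and $d\ge20$. Then CoopTS-LMC suffers
$$\frac c\ell\min\Big\{MK,\ \frac{M^2K}{J\sigma^2}\Big\}.$$

**Proposition 4.3.** If $d\ge20$ and $K\ge CH^2\ell$, then for every $J$, CoopTS-LMC suffers $c\min\{MK,\sigma\sqrt{MK}\}/(H^2\ell)$.

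For $d\ge C\ell^8$, escaping Theorem 4.1 requires $\sigma\ge d^{(H-2)/4}$. Proposition 4.3 transfers this factor to the regret.

**Corollary 4.4.** For every $p\ge1$ there is $q$ with the following property. Suppose $H\ge q$, $d\ge q\ell^8$ and $\min\{K,MK/J\}\ge(dH\ell)^q$. Then for all temperatures $\sigma_h\ge H$, CoopTS-LMC suffers $(dH\ell)^p\sqrt{MK}$.

### 4.2 Upper Bounds

Fix $\delta\in(0,1/2]$ and any prompt rule. Put $\iota=\log(2dHMKJ/\delta)$. Below, $C_0$ and then $C_1$ are sufficiently large absolute constants.

**Theorem 4.5 (Graded temperatures).** Let $N=\lceil C_0d\iota^3\rceil$, $\Gamma=C_1d^{3/2}\iota^3$ and $\sigma_h=H^{3/2}\Gamma^{H-h+1}$. For every $J\ge1$, with probability at least $1-\delta$, CoopTS-LMC satisfies
$$\mathrm{Regret}(K)\le CH^{5/2}\Gamma^{H+1}\sqrt{MK}+Cd^2H^3\iota\Big(M+\frac{M^2K}J\Big).$$

**Remark.** Fix $d\ge20$ and $H\ge2$, and let $K\ge M$. Then $J=M^{3/2}\sqrt K$ suffices for $\widetilde O(\sqrt{MK})$ regret. Conversely, such regret forces $\sigma$ to be polylogarithmic by Proposition 4.3. Theorem 4.2 then forces $J=\widetilde\Omega(M^{3/2}\sqrt K)$.

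**Theorem 4.6 (Frozen targets).** Let $N=\lceil C_0\iota\rceil$ and $\sigma=C_1H\sqrt d\,\iota$. For every $J\ge1$, with probability at least $1-\delta$, the algorithm of Section 3.2 satisfies
$$\mathrm{Regret}(K)=\widetilde O\Big(d^{3/2}H^2\sqrt{MK\,(1+dHM/J)}+dH^2M\Big).$$

**Remark.** The covering lemma in [1] counts one weight vector, although (2) depends on $N$ of them. We cover all $N$, at the cost of a factor $\sqrt N$. Theorem 4.6 still reaches $d^{3/2}$ because its $N$ is logarithmic.

## 5 Conclusion

For polynomial dependence on $d$ and $H$, CoopTS-LMC needs essentially its full mixing budget. Graded temperatures reduce the budget at an exponential price in $H$, and frozen targets reduce it without that price.

The critical temperature ratio lies between $d^{1/2}$ and $d^{3/2}$, up to logarithms, and we have not determined it. Our lower bounds use the step size in (1), a constant budget $J$, and time-varying initial states. They do not address preconditioned samplers or i.i.d. initial states.

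## A Related Work

**Cooperative reinforcement learning.** Work on parallel linear MDPs has concentrated on regret and communication [1, 16, 17]. We study the sampler's computation in the same model.

**Randomized exploration.** The analyses in [1–3] run the chain until its starting point is forgotten. Li et al. [8] point out that this cost can grow linearly with time. Other samplers are studied in [4], and an LMC critic in [5]. Constant budgets are known for multi-armed bandits [6, 7], which have no Bellman targets. We know of no earlier lower bound on the budget of multi-sample LMC in linear MDPs.

Uniform optimism from $\widetilde O(d)$ persistent perturbations is an idea from ensemble sampling [9, 10]. Our version, Lemma C.2, combines the small-ball method [18] with discrete forms of the classical weighted energy estimates for parabolic equations.

**Stabilization.** Amplification by off-policy features is familiar from offline learning [19], where it acts on statistical error. In our instances the data are noiseless, and it acts on sampler lag. Determinant-based epochs come from [14, 15] and are used to refresh ensembles in [11]. Target networks for linear Q-learning are analyzed in [20]. Section 3.2 combines these devices with passes of doubling length.

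## B Proof of the Lower Bounds

### B.1 Supporting Lemmas

**Scripted instances.** Each coordinate $i$ in use has a scale $g_i\ge1$. At each step it also has a reward $r_i\in[0,1]$ and a successor state $\mathrm{succ}(i)$. Set
$$\mu_h^{(i)}=g_i\delta_{\mathrm{succ}(i)},\qquad\theta_h^{(i)}=g_ir_i,$$
with zeros in unused coordinates. The norm conditions hold if $\sum_ig_i^2\le d$. "Action $i$" has feature $e_i/g_i$. A state with only one action lists it twice.

Unless specified otherwise, a coordinate has scale 1, reward 0 and successor $o$. Every instance contains the following.

- The *default* action $\mathsf 0$ has scale 2 and is the only action at $o$.
- A *decoy* action is listed first wherever it is offered.
- A *corridor* delivers a state $s$ at step $h>1$. It uses one new coordinate, which is the only action at a new initial state. Its successor is that initial state, except at step $h-1$, where it is $s$.

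To *sample* $i$ at step $h$, we deliver a state whose only action is $i$. A *burst* of size $n$ packs $n$ such trajectories into $\lceil n/M\rceil$ consecutive episodes. All unspecified trajectories start at $o$, including those in the first $K/2$ episodes. We suppress rounding of fixed fractions of $K$.

A script prescribes an action at each choice. The *ideal run* follows the script and uses the same Gaussian noise as the true run. Its data are deterministic and its Gram matrices are diagonal. If its $Q$ functions select the scripted actions, the two runs coincide by induction. We therefore analyze the ideal run.

Fix an agent, a step $h$ and a coordinate $i$, with diagonal entry $\lambda_k$ in episode $k$. Write the chains as $w^{n,k}=\bar w^k+z^{n,k}$, where $\bar w$ follows (1) without noise and $z$ follows (1) with $b=0$. The $z$ are centered Gaussian processes, independent across agents, steps, coordinates and chains. Write their variance as $\sigma_h^2v_k$. We have
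$$\bar w^k=\alpha_k\bar w^{k-1}+(1-\alpha_k)\Big(1-\frac1{\lambda_k}\Big)g_i\big(r_i+V^k_{h+1}(\mathrm{succ}(i))\big),\tag{4}$$
where $\alpha_k=(1-\eta\lambda_k)^J$. In particular, $0\le\bar w^k\le g_iH$.

For $k>K/2$, the default coordinate ensures $MK/8\le\lambda_{\max}\le MK$. Hence
$$\frac1{2\tau}\le J\eta\le\frac4\tau,\qquad1-\frac{4\lambda_k}\tau\le\alpha_k\le e^{-\lambda_k/(2\tau)}.\tag{5}$$

**Lemma B.1.** Let $K\ge CH\ell$. With probability at least $0.9$, the following hold for all agents, steps, coordinates and episodes $k>K/2$.

(a) $v_k\ge1/(2\lambda_k)$. If the diagonal entry was at least $\lambda$ in the last $L\le k-K/2$ episodes, then $v_k\le1/\lambda+e^{-\lambda L/\tau}$.

(b) $\max_nz^{n,k}\ge2\sigma_h\sqrt{v_k}$ and $\max_n|z^{n,k}|\le C\sigma_h\sqrt{\ell v_k}$.

(c) Suppose an action of scale 1 has no data before a burst of size $n$, and $(n+1)\lceil n/M\rceil\le\tau/16$. Then its $Q$ value equals $H-h+1$ until the burst ends.

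(d) For $k\ge0.6K$, the default chains satisfy $|w^{n,k}_{\mathsf 0}/2-V_h^*(o)|\le\varepsilon_0$, where $\varepsilon_0=CH\sigma\sqrt{\ell/(MK)}$.

*Proof.* One update maps $v$ to $(1-\eta\lambda_k)^2v+\eta$, and the first gives $v=1/2$. Since $\lambda_k$ is nondecreasing and $\eta\lambda_k\le1/2$, induction gives $1/(2\lambda_k)\le v\le1$. When $\lambda_k\ge\lambda$, the new value of $v-1/\lambda$ is at most $(1-\eta\lambda)^2(v-1/\lambda)$. This proves (a).

A standard Gaussian exceeds 2 with probability more than $1/50$. Part (b) follows from $N\ge C\ell$, Gaussian tails and a union bound.

For (c), the variance factor is at least $1/2$ before the burst. During the burst it is at least $\frac12\prod\alpha_k^2\ge1/4$, by (5). Thus $\max_nw^{n,k}\ge\sigma_h\ge H$.

For (d), the default entry is at least $MK/8$, so $\alpha_k\le e^{-1/16}$. After $C\ell$ episodes, $v_k\le9/(MK)$. The older terms of (4) and the factor $1-1/\lambda_k$ contribute $O(H/(MK))$. Backward induction on $h$ therefore uses $C\ell$ episodes and adds error $C\sigma\sqrt{\ell/(MK)}$ per step. Truncation does not increase this error. ∎

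### B.2 Proof of Theorem 4.1

**Construction.** Fix $h$ as in the theorem and let $D=\lceil C\ell\rceil$. The default reward is 1, except at step $h-1$, where it is $31/32$. For each $j\le D$, introduce these coordinates.

| Coordinate | Sampled at step | Scale | Reward | Successor | Diagonal entry after sampling |
|---|---|---|---|---|---|
| $\mathsf x_j$ | $h+1$ | 1 | $1/2$ | $o$ | $\lambda$ |
| $\mathsf s_j$ (slow) | $h$ | $G$ | 0 | $X_j$ | $\lambda$ |
| $\mathsf f_j$ (fast) | $h$ | $G$ | 0 | $X_j$ | $\lambda_{\mathsf f}$ |
| $\mathsf p_j^\pm$ | $h-1$ | 1 | 1 | $Y_j^\pm$ | $\lambda_{\mathsf p}$ |

State $X_j$ offers the decoy and $\mathsf x_j$. State $Y_j^\pm$ offers the decoy and the feature
$$\phi_j^\pm=\tfrac12\big(e_{\mathsf 0}\pm(e_{\mathsf f_j}-e_{\mathsf s_j})\big).$$
The last two terms cancel in both reward and transition, so this feature behaves exactly like the default action.

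A *test state*, delivered at step $h-1$, offers the default and $\phi^*=\frac1{2D}\sum_{j,\pm}e_{\mathsf p_j^\pm}$. The action $\phi^*$ is better by $1/32$.

For a large constant $C_2$ and a small constant $a$, set
$$\lambda=\lceil C_2\ell\max\{\sigma_h^2,\sigma_{h+1}^2\}\rceil,\qquad\lambda_{\mathsf f}=\lceil a^{-3}\ell^3\lambda\rceil,\qquad\lambda_{\mathsf p}=\lceil C_2\ell\sigma^2\rceil,$$
$$L=\Big\lceil\frac{a\tau}{\lambda\ell}\Big\rceil,\qquad\nu=\sigma_{h+1}\sqrt{L/\tau},\qquad G=\lceil512\sqrt\ell/\nu\rceil.$$
Then $G^2\le C\ell^3\max\{1,\sigma_h^2/\sigma_{h+1}^2\}$. Including corridors, $\sum_ig_i^2\le2DG^2+O(D)\le d$.

Just after episode $K/2$, one burst produces the entries in the table. The script chooses the decoy throughout it. The burst has size at most $Cd\sigma^2\ell^4$. By (3) it ends before $0.51K$, and Lemma B.1(c) confirms its choices.

In every episode after $2K/3$, all agents receive the test state, and the script chooses the default. This costs at least $MK/100$. It remains to confirm these choices.

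**Step 1: the target fluctuates.** Since $K/\tau\ge1$, Lemma B.1 gives $|z^{n,k}|\le0.01$ from episode $0.6K$ onward. This holds for the coordinates in the table and for the decoy at steps $h$ and $h+1$. For the coordinates in the table, terms of (4) older than $K/100$ episodes contribute at most $1/d$. Also $\varepsilon_0\le1/d$.

Let $y_j^k=\max_nz^{n,k}_{\mathsf x_j}$ and $q=(1-1/\lambda)(H-h-\frac12)$. At $X_j$, the decoy's value is at most $H-h-1+0.01$. For $k\ge0.61K$, the action $\mathsf x_j$ has a larger value and is not truncated, so
$$V^k_{h+1}(X_j)=q+y_j^k+O(1/d).$$

For $0.6K\le k'<k$, write $z^{n,k}_{\mathsf x_j}=\Pi z^{n,k'}_{\mathsf x_j}+\text{fresh noise}$, where $\Pi=\prod_{k'<i\le k}\alpha_i$. By (5) and $v_{k'}\le2/\lambda$, the increment has variance at most $12\sigma_{h+1}^2(k-k')/\tau$. With probability at least $0.99$, for all agents, $j$, $k'$ and $k$,
$$|y_j^k-y_j^{k'}|\le C\sigma_{h+1}\sqrt{\ell(k-k')/\tau}.\tag{6}$$

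**Step 2: lag amplifies the fluctuation.** Fix an agent and $k\ge0.62K$. Unrolling (4) gives
$$\frac{\bar w^k_{\mathsf f_j}}G=\Big(1-\frac1{\lambda_{\mathsf f}}\Big)\Big(q+\sum_{0\le i<K/100}\omega_i^{\mathsf f}y_j^{k-i}\Big)+O(1/d),$$
and likewise for $\mathsf s_j$. The weights are deterministic. They sum to one once the remaining mass is assigned to the oldest term. By (5),
$$\sum_ii\,\omega_i^{\mathsf f}\le2\tau/\lambda_{\mathsf f},\qquad\sum_{i<L}\omega_i^{\mathsf s}\le4\lambda L/\tau.$$
Define
$$\Xi_j=\Big(1-\frac1{\lambda_{\mathsf f}}\Big)(q+y_j^k)-\Big(1-\frac1\lambda\Big)\Big(q+\sum_i\omega_i^{\mathsf s}y_j^{k-\max\{i,L\}}\Big).$$
By (3), $L\le2a\tau/(\lambda\ell)$. Then (6) and Jensen's inequality give
$$\Big|\frac{\bar w^k_{\mathsf f_j}-\bar w^k_{\mathsf s_j}}G-\Xi_j\Big|\le C\sigma_{h+1}\sqrt{\frac\ell{\lambda_{\mathsf f}}}+C\frac{\lambda L}\tau\nu\sqrt\ell+O(1/d)\le\frac{Ca\nu}{\sqrt\ell}+O(1/d).\tag{7}$$

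Condition on the processes $z_{\mathsf x_j}$ up to episode $k-L$. This fixes the second term of $\Xi_j$. The variables $z^{n,k}_{\mathsf x_j}$ remain Gaussian, with variance at least
$$\sigma_{h+1}^2\frac L{2\tau}\Big(1-\frac{8\lambda L}\tau\Big)\ge\frac{\nu^2}4.$$
By Lemma F.4, $|\Xi_j|\ge\nu/(64\sqrt\ell)$ with probability at least $1/2$.

The $\Xi_j$ are independent. Thus at least $D/4$ of them satisfy this inequality, except with probability $e^{-D/8}$. A union bound makes this true for all agents and episodes with probability at least $0.99$. Choose $a$ so that $Ca\le1/128$ in (7). For these indices, $G\le\sqrt d$ gives
$$|\bar w^k_{\mathsf f_j}-\bar w^k_{\mathsf s_j}|\ge4-O(G/d)\ge3.$$

**Step 3: truncation keeps only the loss.** For each such $j$, one of $\phi_j^\pm$ has value at most $H-h$. The decoy's value is at most $H-h+0.01$. Hence one of $Y_j^\pm$ has value at most $H-h+1/2$. By (2), every other state has value at most $H-h+1$. Therefore, for all $k\ge0.62K$,
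$$\frac1{2D}\sum_{j,\pm}V_h^k(Y_j^\pm)\le H-h+1-\frac1{16}.$$

All the $\mathsf p_j^\pm$ have the same weights in (4) after the burst. For $k\ge0.63K$, it follows that
$$Q^k_{h-1}(\phi^*)\le H-h+2-\tfrac1{16}+0.02<H-h+2-\tfrac1{32}-\varepsilon_0\le Q^k_{h-1}(\mathsf 0).$$
Every test therefore selects the default. The total failure probability is below $1/4$. ∎

### B.3 Proof of Theorem 4.2

Give the default reward $1/2$ at every step. At step $H-1$, use $\mathsf f$ and $\mathsf s$ with successor $X$, and $\mathsf p$ with scale 2 and reward $3/4$. State $X$ offers the decoy and an action $\mathsf x$. The test state at step $H-1$ offers the default and $\frac12(e_{\mathsf p}+e_{\mathsf f}-e_{\mathsf s})$, which is better by $1/4$. Including corridors, $\sum_ig_i^2\le20$.

Set
$$\lambda=\lceil C_2\ell\max\{\sigma^2,M/J\}\rceil,\qquad\lambda'=\lceil C_2\ell\lambda\rceil,\qquad L=\lfloor\tau/(100\lambda)\rfloor.$$
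A burst just after $K/2$ raises the entries of $\mathsf s$ and $\mathsf p$ to $\lambda$, and that of $\mathsf f$ to $\lambda'$. Its script chooses the decoy. Whichever term attains the maximum in $\lambda$, (3) gives the hypothesis of Lemma B.1(c). It also ensures that this burst ends before $0.51K$ and that $\lceil\lambda'/M\rceil\le L\le K/100$.

While $\mathsf x$ has no data, $V_H(X)=1$ by Lemma B.1(a,b). Since $\lambda K/\tau\ge C_2\ell$, at episode $0.7K$ we have $\bar w_{\mathsf s}\ge0.99$. From then on, $\bar w_{\mathsf p}/2\le1.27$, and the noise in $\mathsf p,\mathsf f,\mathsf s$ and the step-$H$ decoy is at most $0.01$.

Now use four consecutive blocks of $L$ episodes.

1. In the first, sample $\mathsf x$ at step $H$ until its entry is $\lambda'$.
2. After the second, Lemma B.1(a,b) gives $V_H(X)\le0.01$, because $\lambda'L/\tau\ge C_2\ell/200$.
3. After the third, (4) and (5) give $\bar w_{\mathsf f}\le0.02$.
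4. In the fourth, give all agents the test state and script the default.

Throughout these blocks, $\bar w_{\mathsf s}\ge0.99(1-16\lambda L/\tau)\ge0.8$. In the fourth block, the better action therefore has value below $0.9$, while the default has value at least $0.99$. The script is followed, and the regret is at least $ML/4\ge cM\tau/\lambda$. ∎

### B.4 Proofs of Proposition 4.3 and Corollary 4.4

*Proposition 4.3.* Choose $h$ with $\sigma_h=\sigma$. Give the default reward $\min\{1,\varepsilon_0\}$ at step $h$ and zero elsewhere. After $0.7K$, offer all agents the decoy and the default at step $h$ for $L=\lfloor cK/(H^2\ell)\rfloor$ episodes. Script the decoy.

Before truncation, Lemma B.1 bounds the default's value by $2\varepsilon_0$. It bounds the decoy's value from below by $\sigma\sqrt{2/(ML)}\ge2\varepsilon_0$. The script is followed and costs $ML\min\{1,\varepsilon_0\}$. ∎

*Corollary 4.4.* Put $B=dH\ell$ and take $q$ large. If $\sigma\ge B^{p+3}$, apply Proposition 4.3. Otherwise (3) holds.

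If $J<M$, Theorem 4.2 gives $cMK/(\sigma^2\ell)$, which suffices. If $J\ge M$, then $\sigma_2/\sigma_H\le B^{p+3}\le d^{(H-2)/4}$. So $\sigma_h/\sigma_{h+1}\le d^{1/4}$ for some $2\le h\le H-1$, and Theorem 4.1 applies. ∎

## C Proof of the Regret Bound for Graded Temperatures

### C.1 Supporting Lemmas

Fix an agent and a step $h$. A *window* consists of $t\le JK$ consecutive updates, numbered $1,\dots,t$. Its matrices satisfy $I\preceq\Lambda_1\preceq\dots\preceq\Lambda_t\preceq MK\,I$. For $\phi\in\mathbb R^d$, define
$$A_i=I-\eta_i\Lambda_i,\qquad v_t=\phi,\qquad v_{i-1}=A_iv_i,\qquad u_i=\sum_{r=i}^t\eta_r,$$
$$S^2=\sum_i\eta_i\|v_i\|^2,\qquad\xi^n=\sum_i\sqrt{\eta_i}\langle v_i,\epsilon_i^n\rangle.$$
The matrices depend on earlier noise, so $\xi^n$ need not be Gaussian. The first two lemmas handle this dependence.

**Lemma C.1 (Adjoint inequalities).** We have $\sqrt{u_1}\|v_0\|\le S\le\min\{1,\sqrt{u_1}\}\|\phi\|$ and
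$$\sum_i\eta_i\|v_i\|_{\Lambda_i}+\sum_i\sqrt{u_i}\,\|v_i-v_{i-1}\|\le C\sqrt\iota\,S.$$

**Lemma C.2 (Noise).** Let $W=C\sqrt d\,\iota^{3/2}$. With probability at least $1-\delta/5$, for all agents, steps, windows and $\phi$,
$$\max_n\xi^n\ge S/4,\qquad\max_n|\xi^n|\le WS.$$

**Lemma C.3 (Tracking).** Suppose that $\|b_i-\Lambda_i\vartheta_i\|_{\Lambda_i^{-1}}\le\rho$ and $\|\vartheta_i-\vartheta_t\|\le\rho\sqrt{u_i}$ throughout a window. Then
$$\big|\phi^\top(w_t^n-\vartheta_t)-v_0^\top(w_0^n-\vartheta_t)-\sigma_h\xi^n\big|\le C\sqrt\iota\,\rho S.$$

**Lemma C.4 (Excess variance).** There are $\psi_k\ge0$ such that the window comprising episodes $1,\dots,k$ has $S^2\le(1+\psi_k)\|\phi\|^2_{(\Lambda^k)^{-1}}$ for all $\phi$. Moreover,
$$\sum_k\psi_k\le d\tau,\qquad1+\psi_k\le(1+\psi_{k-1})\frac{\det\Lambda^k}{\det\Lambda^{k-1}}.$$

### C.2 Regret Analysis

Work on the event of Lemma C.2. The noise-free part of an iterate has norm at most $HMK$, since $\|A_i\|\le1-\eta_i$ and $\|b_i\|\le HMK$. Hence every iterate has norm at most $B=HMK+\sigma_1W$.

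Work also on the event of Lemma F.1 with this $B$. Its radius satisfies $R\le CdH^{3/2}\iota^2\sqrt{\log C_1}$. Put $\rho_h=c_0\sigma_h/\sqrt\iota$ for a small absolute $c_0$. For large $C_1$, we have $\rho_h\ge2R\ge2H\sqrt d$.

Fix an agent, and let $u_h(k',k)=J\sum_{k'<q\le k}\eta_h^q$. Let $P(h,k)$ be the statement
$$\|\vartheta_h^k-\vartheta_h^{k'}\|\le\rho_h\sqrt{u_h(k',k)}\qquad\text{for all }k'<k.$$

Put $T=\lceil2d\tau\rceil$. Call episode $k$ *$j$-calm* if $k>jT$ and $\det\Lambda_h^k\le2\det\Lambda_h^{k-jT}$ for every $h$. If $k$ is $(j+1)$-calm, every episode in $[k-T,k]$ is $j$-calm. If $k$ is 1-calm, one of the last $T$ episodes has $\psi\le1/2$, so Lemma C.4 gives $1+\psi_k\le3$.

**Optimism and error bound.** Suppose $P(h,k)$ holds and $k$ is 1-calm. Apply Lemma C.3 to episodes $1,\dots,k$. Here $w_0=0$ and $u_1\ge1/2$, so $|v_0^\top\vartheta_h^k|\le\sqrt2RS$. For small $c_0$,
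$$|\phi^\top(w_h^{n,k}-\vartheta_h^k)-\sigma_h\xi^n|\le\sigma_hS/4.$$
Lemmas C.2 and C.4 now give, for all $\phi$,
$$\max_n\phi^\top w_h^{n,k}\ge\phi^\top\vartheta_h^k,\qquad\max_n\|w_h^{n,k}-\vartheta_h^k\|_{\Lambda_h^k}\le4\sigma_hW.\tag{8}$$

**Motion of the targets.** We claim that $P(h,k)$ holds whenever $k$ is $(H-h+1)$-calm. For $h=H$ the target is constant. Assume the claim for $h+1$.

If $k'<k-T$, then $u_h(k',k)\ge T/(2\tau)\ge1$, and $\rho_h\ge2H\sqrt d$ suffices.

Otherwise both $k'$ and $k$ are $(H-h)$-calm, so $P$ and (8) hold at step $h+1$ in both episodes. Apply Lemma C.3 at step $h+1$ to episodes $k'+1,\dots,k$, with $\|\phi\|=1$. Write $u=u_{h+1}(k',k)$, so that $S\le\sqrt u$. Omitting the step and chain indices,
$$|\phi^\top(w^k-w^{k'})|\le|(\phi-v_0)^\top(w^{k'}-\vartheta^{k'})|+2\|\vartheta^k-\vartheta^{k'}\|+C\sigma_{h+1}W\sqrt u.$$
The second term is at most $2\rho_{h+1}\sqrt u$. For the first, use $\phi-v_0=\sum_i\eta_i\Lambda_iv_i$. Calmness gives $\Lambda_i\preceq2\Lambda^{k'}$, so Lemma C.1 and (8) bound that term by $C\sqrt\iota\,\sigma_{h+1}W\sqrt u$.

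The value function in (2) is 1-Lipschitz in the largest change of a weight vector. Therefore
$$\|\vartheta_h^k-\vartheta_h^{k'}\|\le C\sqrt{d\iota}\,W\sigma_{h+1}\sqrt{u_{h+1}(k',k)}.$$

It remains to compare step sizes. Every feature satisfies $\langle\phi,\mu_1(\mathcal S)\rangle=1$, and $\|\mu_1(\mathcal S)\|\le\sqrt d$. With $n$ stored trajectories, every step therefore has $1+n/d\le\lambda_{\max}\le1+n$. Thus $u_{h+1}\le d\,u_h$. The claim follows because $Cd\sqrt\iota\,W\sigma_{h+1}\le\rho_h$ for large $C_1$.

**Combining the terms.** For each $h$,
$$\sum_{k>HT}\log_2\frac{\det\Lambda_h^k}{\det\Lambda_h^{k-HT}}\le HTd\log_2(MK).$$
So each agent has at most $CdH^2T\iota$ episodes that are not $H$-calm. Over all agents, these cost at most $Cd^2H^3\iota(M+M^2K/J)$.

In an $H$-calm episode, (8) gives
$$0\le Q_h-r_h-\mathbb P_hV_{h+1}\le4\sigma_1W\|\phi\|_{(\Lambda_{m,h}^k)^{-1}}.$$
Apply Lemma F.3 to these episodes, followed by Lemma F.2 and Cauchy–Schwarz. Their regret is at most
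$$C\sigma_1WH\sqrt{d\iota MK}+CdH^2M\iota+CH^2\sqrt{MK\iota}.$$
This proves Theorem 4.5. ∎

## D Proof of Supporting Lemmas in Appendix C

### D.1 Proof of Lemma C.1

We have $I-A_i^2\succeq\eta_i\Lambda_i$ and $\Lambda_{i-1}\preceq\Lambda_i$, taking $\Lambda_0=0$. Hence
$$\|v_i\|^2-\|v_{i-1}\|^2\ge\eta_i\|v_i\|^2_{\Lambda_i},$$
$$\|v_i\|^2_{\Lambda_i}-\|v_{i-1}\|^2_{\Lambda_{i-1}}\ge\eta_i\|\Lambda_iv_i\|^2=\|v_i-v_{i-1}\|^2/\eta_i.$$
The first inequality gives the stated bounds on $S$.

Now sum each inequality over $i\le r$ and exchange the order of summation. Using $\sum_{r\ge i}\eta_ru_r\ge u_i^2/2$,
$$S^2=\sum_r\eta_r\|v_r\|^2\ge\sum_r\eta_ru_r\|v_r\|^2_{\Lambda_r}\ge\frac12\sum_i\frac{u_i^2}{\eta_i}\|v_i-v_{i-1}\|^2.$$
Finally, $\sum_i\eta_i/u_i\le1+\log(u_1/\eta_t)\le C\iota$. Cauchy–Schwarz bounds both sums in the lemma. ∎

### D.2 Proof of Lemma C.2

For one chain, let $Z=\max_{\mathcal I}\|\sum_{i\in\mathcal I}\epsilon_i\|/\sqrt{|\mathcal I|}$, over all intervals of updates. Then $\mathbb EZ\le C\sqrt{d\iota}$. The bound $Z\le C\sqrt{d\iota}$ holds for all chains with probability at least $1-\delta/10$.

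Put $B_i=\sum_{r=i}^t\sqrt{\eta_r}\epsilon_r$. Since $\eta_r$ is nonincreasing, Abel summation and Cauchy–Schwarz give
$$\|B_i\|\le Z\sum_{r=i}^t\sqrt{\eta_r}\big(\sqrt{r-i+1}-\sqrt{r-i}\big)\le CZ\sqrt{\iota u_i}.$$
Also $\xi=\langle v_0,B_1\rangle+\sum_i\langle v_i-v_{i-1},B_i\rangle$. Lemma C.1 yields $|\xi|\le C\iota ZS$ for *every* admissible matrix sequence and every $\phi$. This proves the upper bound.

Fix the endpoints of a window. Let $\mathcal T\subset\mathbb R^{dt}$ consist of the unit vectors $(\sqrt{\eta_i}v_i/S)_{i\le t}$ over all admissible matrix sequences and $\phi\ne0$. This set is deterministic, and the preceding bound gives $\mathbb E\sup_{a\in\mathcal T}\langle a,\epsilon\rangle\le C\sqrt d\,\iota^{3/2}$. Define
$$F=\inf_{a\in\mathcal T}\frac1N\sum_n\langle a,\epsilon^n\rangle_+.$$
Symmetrization and contraction give
$$\mathbb EF\ge\frac1{\sqrt{2\pi}}-\frac{C\sqrt d\,\iota^{3/2}}{\sqrt N}\ge0.3.$$
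The function $F$ is $N^{-1/2}$-Lipschitz in the noise. By Gaussian concentration, $F\ge1/4$ except with probability $e^{-cN}$. A union bound over agents, steps and endpoints finishes the proof. ∎

### D.3 Proof of Lemma C.3

Unrolling (1) gives $\phi^\top w_t=v_0^\top w_0+\sum_i\eta_iv_i^\top b_i+\sigma_h\xi$. Since $\eta_i\Lambda_iv_i=v_i-v_{i-1}$, the expression to be bounded equals
$$\sum_i(v_i-v_{i-1})^\top(\vartheta_i-\vartheta_t)+\sum_i\eta_iv_i^\top(b_i-\Lambda_i\vartheta_i).$$
Apply Lemma C.1. ∎

### D.4 Proof of Lemma C.4

Here subscripts denote episodes. Write $S^2=\phi^\top\Sigma_k\phi$, with $\Sigma_0=0$. Then
$$\Sigma_k=A_k^J\Sigma_{k-1}A_k^J+\eta_k\sum_{j=0}^{J-1}A_k^{2j}\preceq\Lambda_k^{-1}+A_k^J(\Sigma_{k-1}-\Lambda_k^{-1})A_k^J.$$
Starting from $\Lambda_0=I$ and $D_0=0$, define
$$E_k=D_{k-1}+\Lambda_{k-1}^{-1}-\Lambda_k^{-1},\qquad D_k=A_k^JE_kA_k^J,\qquad\psi_k=\mathrm{tr}(\Lambda_kD_k).$$
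Both matrices are positive semidefinite. Induction gives $\Sigma_k\preceq\Lambda_k^{-1}+D_k\preceq(1+\psi_k)\Lambda_k^{-1}$.

A geometric sum shows $I-A_k^{2J}\succeq2J\eta_k\Lambda_kA_k^{2J}$. Hence $\psi_k\le\tau(\mathrm{tr}E_k-\mathrm{tr}D_k)$, and the sum telescopes to at most $d\tau$.

With $r=\det\Lambda_k/\det\Lambda_{k-1}$, we have $\Lambda_k\preceq r\Lambda_{k-1}$ and $\mathrm{tr}(\Lambda_k\Lambda_{k-1}^{-1}-I)\le r-1$. Therefore $\psi_k\le\mathrm{tr}(\Lambda_kE_k)\le r\psi_{k-1}+r-1$. ∎

## E Proof of the Regret Bound for Frozen Targets

At most $MK$ passes are started. For the analysis, complete any interrupted pass.

**One pass.** Consider step $h$ of a pass of length $L$. Condition on its data and on $V_{h+1}$, and put $A=I-\eta\Lambda$. The final iterates are independent Gaussians with mean $\bar w=(I-A^L)\Lambda^{-1}b$ and covariance $\sigma^2\Sigma$, where
$$\Sigma=A^{2L}+(I-A^{2L})\Lambda^{-1}(I+A)^{-1}.$$
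These matrices commute. Checking eigenvalues, with $\lambda(1-\eta\lambda)^{2L}\le1/(2L\eta)$, gives
$$A^{2L}\preceq\Sigma\preceq I,\qquad\tfrac12\Lambda^{-1}\preceq\Sigma\preceq(1+MK/L)\Lambda^{-1}.\tag{9}$$

With probability at least $1-\delta/5$, all final iterates satisfy $\|w^n-\bar w\|_{\Sigma^{-1}}\le C\sigma\sqrt{d\iota}$. Their norms are then at most $B=HMK+C\sigma\sqrt{d\iota}$. Lemma F.1 applies with $R\le\sigma/3$.

Let $\mathcal E$ be the event $\|b-\Lambda\vartheta\|_{\Lambda^{-1}}\le R$, which is determined by our conditioning. On $\mathcal E$, (9) gives
$$|\phi^\top(\bar w-\vartheta)|\le R\|\phi\|_{\Lambda^{-1}}+H\sqrt d\,\|A^L\phi\|\le\sigma\|\phi\|_\Sigma.\tag{10}$$

**Optimism.** Put $\chi=Q_h-r_h-\mathbb P_hV_{h+1}$. By (10), on $\mathcal E$ each fixed $(s,a)$ has $\chi(s,a)<0$ with probability at most $\Phi(1)^N$, where $\Phi$ is the standard normal distribution function.

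Let $\nu_h$ be the sum, over all $MK$ initial states, of the step-$h$ distributions under $\pi^*$. This measure is deterministic, so
$$\mathbb E\Big[1_{\mathcal E}\int\chi_-\,d\nu_h\Big]\le HMK\,\Phi(1)^N.$$
Sum over passes and steps, and apply Markov's inequality. Outside a further event of probability $\delta/5$, the terms involving $\pi^*$ in Lemma F.3 total at most 1.

**Error bound.** In the $j$th episode of an epoch, the pass in use has $L\ge jJ/4$. The current Gram matrix is at most twice the frozen one. Thus (9) and (10) give
$$\chi\le C\sigma\sqrt{d\iota}\,\sqrt{1+4\tau/j}\;\|\phi\|_{(\Lambda^k_{m,h})^{-1}}.$$
Each agent has $O(dH\iota)$ epochs, so its sum of $1+4\tau/j$ over episodes is at most $K+CdH\tau\iota^2$. Lemmas F.2 and F.3 and Cauchy–Schwarz yield
$$\mathrm{Regret}(K)\le C\sigma dH\iota\sqrt{M(K+dH\tau\iota^2)}+CdH^2M\iota.$$
This proves Theorem 4.6. ∎

## F Auxiliary Lemmas

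**Lemma F.1 (Concentration).** Fix $B\ge1$ and let $R=CH\sqrt{dN\log(2dHMKB/\delta)}$. With probability at least $1-\delta/5$, we have $\|b-\Lambda\vartheta\|_{\Lambda^{-1}}\le R$ for every dataset an agent holds and every $V_{h+1}$ of the form (2) with $\max_n\|w^n\|\le B$.

*Proof.* We have $b-\Lambda\vartheta=\sum\phi\,(V(s')-\mathbb P_hV)-\vartheta$. For an adapted sequence of transitions, [12, Lemma D.4] bounds the squared $\Lambda^{-1}$-norm of the sum of the first $n$ terms by
$$4H^2\Big[\frac d2\log(n+1)+\log\frac{\mathcal N_\varepsilon}{\delta'}\Big]+8n^2\varepsilon^2.$$
This holds with probability $1-\delta'$, for all $n$ and all $V$ in a class bounded by $H$ with sup-norm covering number $\mathcal N_\varepsilon$. Here $\mathcal N_\varepsilon\le(3B/\varepsilon)^{dN}$. Take $\varepsilon=1/(MK)$ and a union bound over the agent, the step and the last synchronization episode. ∎

**Lemma F.2 (Potential, after [14]).** Under a prompt rule, for each $h$ one can discard $Cd\iota$ episodes so that the remaining ones satisfy $\sum_{m,k}\|\phi^k_{m,h}\|^2_{(\Lambda^k_{m,h})^{-1}}\le Cd\iota$.

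*Proof.* Discard the episodes in which $\det\bar\Lambda_h$ more than doubles. In any other episode, the eigenvalues of $(\bar\Lambda_h^k)^{-1}\bar\Lambda_h^{k+1}-I$ lie in $[0,1]$. Promptness and $x\le2\log(1+x)$ bound that episode's contribution by $4\log(\det\bar\Lambda_h^{k+1}/\det\bar\Lambda_h^k)$. Sum over $k$. ∎

**Lemma F.3 (Decomposition, after [13]).** Let $\chi^k_{m,h}=Q^k_{m,h}-r_h-\mathbb P_hV^k_{m,h+1}$. Let $\mathcal G$ be a set of pairs $(m,k)$ whose membership is determined before the episode is played. With probability at least $1-\delta/5$, the regret on $\mathcal G$ is at most
$$\sum_{(m,k)\in\mathcal G}\sum_h\Big(\chi^k_{m,h}(s^k_{m,h},a^k_{m,h})+\mathbb E_{\pi^*}\big[(\chi^k_{m,h})_-\mid s^k_{m,1}\big]\Big)+CH^2\sqrt{MK\iota}.$$

*Proof.* For the greedy policy $\pi$, telescoping gives $V_1-V_1^\pi=\mathbb E_\pi\sum_h\chi_h$ and $V_1^*-V_1\le-\mathbb E_{\pi^*}\sum_h\chi_h$. Apply Azuma's inequality, using $|\chi_h|\le H$. ∎

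**Lemma F.4 (Nazarov's inequality [21]).** Let $Z_1,\dots,Z_N$ be jointly Gaussian, with arbitrary means and variances at least $s^2$. Then $\max_nZ_n$ lies in any given interval of length $x$ with probability at most $x(\sqrt{2\log N}+2)/s$.
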